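# How many levels are needed for estimating frequency moments of data streams?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical sampling estimates the frequency moment $F_k$, for $k>2$, with $\tilde O(n^{1-2/k})$ counters spread over about $\log n$ sampling levels. We determine how far the number of levels can be reduced. We work with linear sketches of real frequency vectors and define their levels through leverage scores, allowing poly-logarithmic slack. For fixed $k$, accuracy $n^{-1/k}\le\epsilon\le\epsilon_0(k)$, and $L\le\log n$ levels with rates fixed in advance, the optimal number of counters is
$$\tilde\Theta\Big(\epsilon^{-2}\big(n^{1-2/k}+(\epsilon^2n)^{\alpha_L}\big)\Big),\qquad \alpha_L=\frac{k-2}{k-\theta\,(2/k)^{L-1}} .$$
Here $\theta=1$ if $|t|^k$ is a polynomial on the permitted frequencies, and $\theta=2$ otherwise. For small constant $\epsilon$, it follows that $(1+o(1))\log_{k/2}\log n$ such levels are necessary and sufficient for space $\tilde O(n^{1-2/k})$. The lower bound comes from a power law that constrains the leverage scores of every linear sketch for $F_k$.

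## 1 Introduction

A common way to summarize a data stream is to sample its items at several rates and to look for frequent items in each sample. Every rate adds a level to the data structure, with its own tables and thresholds. It is natural to ask how many levels are required, and whether a sketch of some other design could do without them.

A stream is a sequence of updates $(i,v)$, each adding $v$ to the frequency $f_i$ of an item $i\in[n]$. The final frequencies lie in a set $\mathcal I$, which is $[0,\infty)$ for *strict* streams and $\mathbb R$ for *general* streams. Fix a real $k>2$ and let $F_k=\sum_i|f_i|^k$. A *linear sketch with $S$ counters* stores $\Phi f$, for a random real $S\times n$ matrix $\Phi$. It is an *$\epsilon$-estimator* if its decoder, which knows all the random choices, returns a value in $(1\pm\epsilon)F_k$ with probability at least $2/3$ for every $f\in\mathcal I^n$. As in [4, 17], frequencies and counters are real numbers, and random bits are not charged. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$ only.

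The problem goes back to Alon, Matias and Szegedy [1]. For integer $k$, the space exponent was lowered to $1-\frac1{k-1}$ in [9, 10] and to $1-\frac2{k+1}$ in [11]. Indyk and Woodruff [14] reached the optimal exponent $1-\frac2k$. Bhuvanagiri, Ganguly, Kesh and Saha [5] simplified their algorithm to one CountSketch [8] at each of the rates $1,\frac12,\frac14,\dots$. Later work improved the dependence on $\epsilon$ and $\log n$ [3, 6, 12, 13], and lower bounds for linear sketches appear in [4, 13, 17].

These improvements retain logarithmic depth. Ganguly [12] shrinks the tables from level to level. Braverman and Ostrovsky [6] stop their recursion after $O(\log\log n)$ steps, but then call an algorithm of logarithmic depth. The sketches of [2, 3] replace the samples by random weights that range over logarithmically many scales. It is remarked in [6] that all the near-optimal algorithms then known reduce to the approach of [14]. The lower bounds cited above concern the total size of a sketch, and do not explain this.

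We give matching upper and lower bounds for each number of levels. Informally, a level is a set of columns of $\Phi$ in which no column has much more than an equal share of the total available leverage (Definition 2.1). The sampling levels of [5] are levels in this sense, and *every* linear sketch has $O(\log n)$ of them.

We say that we are in the *polynomial case*, and put $\theta=1$, if $|t|^k$ is a polynomial on $\mathcal I$. This means that $k$ is an even integer, or that $k$ is an integer and the stream is strict. Otherwise we put $\theta=2$. Define
$$\alpha_L=\frac{k-2}{k-\theta(2/k)^{L-1}},\qquad A_L=\epsilon^{-2}\Big(n^{1-2/k}+(\epsilon^2n)^{\alpha_L}\Big).\tag{1.1}$$
For $n^{-1/k}\le\epsilon\le\epsilon_0(k)$ and $L\le\log n$, we show that an $L$-level sketch with poly-logarithmic slack needs $\tilde\Theta(A_L)$ counters (Theorem 5.2). The lower bound allows any decoder. It assumes either that the rates are fixed in advance or that $\epsilon\le\epsilon_0/(L+1)$.

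For $F_3$ on general streams, the exponents $\alpha_L$ are $1,\frac35,\frac9{19},\frac{27}{65},\dots$. For $F_4$ they are $\frac23,\frac47,\frac8{15},\dots$. In the polynomial case, $\alpha_1$ is the exponent of [9, 10], and $\alpha_2$ is already below that of [11]. For small constant $\epsilon$, the depth of the structure in [5] can be reduced from $\log n$ to $\Theta(\log\log n)$ at poly-logarithmic cost in space. It cannot be reduced further at that cost, even with random rates (Corollary 5.1).

The main step, Theorem 5.1, makes no assumption about levels. In the non-polynomial case with small constant $\epsilon$, it says the following. For each $r\le n/\mathrm{polylog}(n)$, with constant probability, the $r$-th largest leverage score of any $\epsilon$-estimator is at least $r^{-2/k}/\mathrm{polylog}(n)$. Thus a small sketch must measure a few items very accurately, more items less accurately, and so on through all the scales.

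Section 2 defines levels and recalls CountSketch. Sections 3 and 4 describe and analyze the estimator. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Throughout, $n$ is sufficiently large in terms of $k$. Positive constants $c,C$ and implied constants depend only on $k$, unless stated otherwise. Logarithms without a base are natural. We write $F_p(x)=\sum_i|x_i|^p$.

**2.1 Levels.** Let $\Phi$ have $S$ rows and columns $a_1,\dots,a_n$. Let $P$ be the orthogonal projection onto its row space. The *leverage score* of item $i$ is
$$\tau_i=P_{ii}=\max_y\frac{\langle y,a_i\rangle^2}{\sum_j\langle y,a_j\rangle^2},$$
where $0/0=0$. We have $\sum_i\tau_i=\sum_{i,j}P_{ij}^2=\operatorname{rank}\Phi$ and $P_{ij}^2\le\tau_i\tau_j$.

**Definition 2.1.** A sketch with $S$ counters has *$L$ levels with slack $K\ge1$* if the following holds with probability at least $9/10$. There are sets $V_1,\dots,V_L$ covering the non-zero columns, and positive numbers $n_l\ge|V_l|$, such that $\tau_i\le KS/n_l$ for all $i\in V_l$. The sketch has *fixed rates* if the numbers $n_l$ do not depend on the random choices.

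Every sketch has $\lceil\log_2n\rceil+1$ levels, with slack 2 and fixed rates. To see this, take $V_l=\{i:2^{-l}<\tau_i\le2^{1-l}\}$ and $n_l=2^lS$ for $l\le\lceil\log_2n\rceil$. Put the remaining items in one set with $n_l=n$.

The next lemma connects the definition with sampling.

**Lemma 2.1.** *Suppose that each item independently receives a type $l\in[L]$ with probability $\pi_l$, where $L\le n$. Suppose that its column $a$ is then drawn independently from a distribution with second moment matrix $\Sigma_l$, and that $a^T\Sigma_l^+a\le S$ always holds. Then the sketch has $L$ levels, with fixed rates and slack $64\log n$.*

*Proof.* Let $V_l$ be the set of items of type $l$, and let $n_l=2\max(\pi_ln,\,32S\log n)$. By Chernoff's bound, $|V_l|\le n_l$ with probability at least $1-n^{-3}$. If $\pi_ln\le32S\log n$, the required inequality is just $\tau_i\le1$.

Otherwise we use the matrix Chernoff bound [20]. Consider independent positive semidefinite matrices whose dimension and norms are at most $S$, and whose expectations sum to $\mu$ times the identity. Their sum has least eigenvalue at least $\mu/2$, except with probability $Se^{-\mu/(8S)}$.

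Apply this on the range of $\Sigma_l$ to the matrices $\mathbf 1[i\in V_l]\,\Sigma_l^{-1/2}a_ia_i^T\Sigma_l^{-1/2}$. With probability at least $1-n^{-3}$, every $y$ satisfies
$$\sum_{j\in V_l}\langle y,a_j\rangle^2\ge\tfrac12\pi_ln\;y^T\Sigma_ly .$$
For $i\in V_l$, the Cauchy–Schwarz inequality gives $\langle y,a_i\rangle^2\le S\,y^T\Sigma_ly$. Hence $\tau_i\le4S/n_l$. A union bound over $l$ completes the proof. □

Consider CountSketch tables, with fully random hash functions and signs, kept on $L$ nested samples. Take the type of an item to be the last sample that contains it. Then $\Sigma_l$ is diagonal, and each table that receives the item adds its own number of counters to $a^T\Sigma_l^+a$. The lemma therefore applies to the structure of [5] with fully random hashing, for any table sizes and any rates. It applies in the same way if the items are scaled by independent weights taking $L$ values. It also applies if the signs are replaced by complex phases $\omega$ with $\mathsf E\omega=\mathsf E\omega^2=0$, where a complex counter is two real counters.

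**2.2 CountSketch with phases.** Following [13, 15], we use complex phases to remove the bias in estimates of powers. The structure for $x\in\mathbb R^n$ has $s=\Theta(\log n)$ independent tables of $B$ buckets. Table $t$ has a random function $h_t:[n]\to[B]$ and independent phases $\omega_{t,i}$, uniform on the unit circle. Its $j$-th bucket stores $y_{t,j}=\sum_{h_t(i)=j}\omega_{t,i}x_i$.

Table $t$ estimates $x_i$ by $Z_{t,i}=\overline{\omega_{t,i}}\,y_{t,h_t(i)}$. We combine these estimates by the majority rule of [18]. Around each $Z_{t,i}$, draw the smallest closed disc containing more than half of the $s$ estimates. Let $\hat x_i$ be the center of the smallest of these discs, breaking ties by index. Put
$$\Delta(x)=6\big(F_2(x)/B\big)^{1/2}.$$

**Lemma 2.2.** *With probability at least $1-n^{-2}$, we have $|\hat x_i-x_i|\le\Delta(x)$ for all $i$. Given the hash functions, each error $\hat x_i-x_i$ has a rotation-invariant law, and two items that share no bucket have independent errors.*

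*Proof.* We have $\mathsf E|Z_{t,i}-x_i|^2\le F_2(x)/B$. So each estimate is within $\Delta/3$ of $x_i$ with probability at least $3/4$. With probability at least $1-n^{-3}$, a majority of the estimates are this close. The selected disc then has radius at most $2\Delta/3$ and contains one of them, which proves the first claim.

Multiplying all the phases of item $i$ by a common unit complex number rotates every $Z_{t,i}$ about $x_i$ by the same angle. It therefore rotates $\hat x_i$ in the same way. Finally, $\hat x_i$ depends only on the phases in the buckets of $i$. □

## 3 An estimator with $L$ levels

**3.1 Data structure and algorithm.** Let $n^{-1/k}\le\epsilon\le1$ and $1\le L\le\log n$. Define
$$w=(\epsilon^2n)^{\alpha_L},\qquad u_l=w^{\,(k-\theta(2/k)^{L-l})/(k-2)}\quad(0\le l\le L+1).\tag{3.1}$$
This sequence is strictly decreasing, and direct substitution gives
$$u_1=\epsilon^2n,\qquad u_{l+1}=(u_l/w)^{k/2}.\tag{3.2}$$
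Its last two terms are
$$(u_L,u_{L+1})=\begin{cases}(w,\ 1)&\text{if }\theta=2,\\ \big(w^{(k-1)/(k-2)},\ w^{k/(2k-4)}\big)&\text{if }\theta=1.\end{cases}\tag{3.3}$$

Level $l$ has sampling rate $q_l=u_l/u_1$ and expected size $m_l=q_ln=u_l/\epsilon^2$. Let $\mathcal D_1=[n]$. Form $\mathcal D_{l+1}$ by keeping each item of $\mathcal D_l$ independently with probability $q_{l+1}/q_l$. Let $f^l$ be $f$ with the coordinates outside $\mathcal D_l$ set to zero. The tables have $B=\lceil\Lambda A_L\rceil$ buckets, where $\Lambda\ge\log^2n$ is a power of $\log n$ to be chosen later.

For complex $z$, let $\psi(z)=\operatorname{Re}z^k$ in the polynomial case. Otherwise let $\psi(z)=\operatorname{Re}(\pm z)^k$, using the principal branch and a sign for which $\operatorname{Re}(\pm z)\ge0$. In both cases $\psi(t)=|t|^k$ on $\mathcal I$. The function $\psi$ is harmonic everywhere in the first case, and off the imaginary axis in the second.

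*Levels $l<L$.* We keep two independent copies of the structure of Section 2.2 for $f^l$. Call their estimates $\hat f_{i,l}$ and $\hat f'_{i,l}$. Let $\Delta_l=\Delta(f^l)$. We also keep $O(\log n)$ random sign sketches [1], which give a number $\hat\Delta_l\in[\Delta_l,2\Delta_l]$ with probability at least $1-n^{-2}$.

As in [5], an item is assigned to the first level at which its estimate crosses the threshold:
$$\hat G_l=\{i\in\mathcal D_l:|\hat f_{i,l}|>2\hat\Delta_l\}\setminus(\hat G_1\cup\dots\cup\hat G_{l-1}),\qquad Y_l=\sum_{i\in\hat G_l}\psi(\hat f'_{i,l}).$$

*Level $L$.* Let $\hat G_L$ consist of all the unassigned items of $\mathcal D_L$. In the non-polynomial case, we store the frequencies of $\mathcal D_L$ exactly and put $Y_L=\sum_{i\in\hat G_L}|f_i|^k$. We give up if $|\mathcal D_L|>B$.

In the polynomial case, we keep one structure of Section 2.2 for $f^L$, with estimates $\hat f'_{i,L}$. We also keep one independent table $y_1,\dots,y_B$ for $f^L$ whose phases are uniform $k$-th roots of unity, an idea due to Ganguly [10]. We put
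$$Y_L=\operatorname{Re}\sum_{j=1}^By_j^k-\sum_{i\in\mathcal D_L\setminus\hat G_L}\psi(\hat f'_{i,L}).$$

The output is $\hat F_k=\sum_{l=1}^LY_l/q_l$. The structure has $O(LsB)$ counters.

**3.2 Discussion.** Scale the frequencies so that $F_k=n$, and ignore logarithms. Level $l$ finds every sampled item whose frequency exceeds $(m_l/B)^{1/2}$. An item that it misses contributes at most $(m_l/B)^{k/2}$ to $F_k$. A sample of $\epsilon^{-2}(m_l/B)^{k/2}$ items therefore suffices for the next level. This is the recurrence (3.2).

Since $k/2>1$, the rates fall doubly exponentially. The room for this is visible in [5, Lemma 4.6]. There the variance at level $l$ carries a factor $2^{-l(k/2-1)}$, which is then bounded by 1. We spend that factor on sparser samples. Section 5 uses the same sequence $u_l$ to show that no level can be saved.

## 4 Analysis

We first bound the error within one level, and then the error caused by sampling.

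**4.1 Accuracy within a level.**

**Lemma 4.1.** *Fix $x\in\mathcal I^n$ and $H\subseteq[n]$, and let $\Delta=\Delta(x)$. In the non-polynomial case, assume that $|x_i|>\Delta$ for all $i\in H$. With probability at least $1-n^{-2}$, the sum $\sum_{i\in H}(\psi(\hat x_i)-|x_i|^k)$ equals a random variable whose second moment is at most*
$$k^2\Big(1+\frac{s|H|}B\Big)\sum_{i\in H}(|x_i|+\Delta)^{2k-2}\Delta^2 .$$

*Proof.* Let $E_i=(\psi(\hat x_i)-\psi(x_i))\,\mathbf 1[|\hat x_i-x_i|\le\Delta]$. By Lemma 2.2, the sum equals $\sum_{i\in H}E_i$ with the stated probability. Also $|E_i|\le v_i:=k(|x_i|+\Delta)^{k-1}\Delta$.

Condition on the hash functions. The function $\psi$ is harmonic near the disc of radius $\Delta$ about $x_i$, and the error is rotation-invariant. By the mean value property, $E_i$ has mean zero. Hence $E_iE_j$ has mean zero if $i$ and $j$ share no bucket.

Distinct items share a bucket with probability at most $s/B$. Therefore
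$$\mathsf E\Big(\sum_{i\in H}E_i\Big)^2\le\sum_{i\in H}v_i^2+\frac sB\Big(\sum_{i\in H}v_i\Big)^2\le\Big(1+\frac{s|H|}B\Big)\sum_{i\in H}v_i^2 .\qquad\square$$

**Lemma 4.2.** *In the polynomial case, let $y_1,\dots,y_B$ be a table for $x\in\mathcal I^n$ whose phases are $k$-th roots of unity. Suppose that $F_2(x),F_k(x)\le m$, where $1\le m^{1-2/k}\le B$. Then*
$$\mathsf E\Big|\sum_jy_j^k-F_k(x)\Big|^2\le C\Big(\frac{m^{3-2/k}}B+\frac{m^k}{B^{k-1}}\Big).$$

*Proof.* Expand $\sum_jy_j^k$ into monomials in the phases. The pure powers sum to $F_k(x)$. In every other monomial all the exponents are below $k$, so these monomials are orthonormal. A monomial involving $p$ items occurs only if they fall in one bucket, which has probability $B^{1-p}$. The expectation is thus at most $C$ times the largest value of
$$B^{1-p}\prod_{t=1}^pF_{2a_t}(x),\qquad 2\le p\le k,\quad a_t\ge1,\quad a_1+\dots+a_p=k .$$

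Hölder's inequality and the monotonicity of norms give $F_{2a}(x)\le m^{\max(1,2a/k)}$. If every $a_t\le k/2$, the displayed quantity is at most
$$m^pB^{1-p}\le m^2/B+m^k/B^{k-1}.$$
Otherwise exactly one $a_t$ exceeds $k/2$, and it is at most $k-p+1$. The quantity is then at most $m^2(m^{1-2/k}/B)^{p-1}\le m^{3-2/k}/B$. □

**4.2 Sampling error and total error.**

**Theorem 4.1.** *For $n^{-1/k}\le\epsilon\le1$ and $1\le L\le\log n$, there is an $\epsilon$-estimator with $\tilde O(A_L)$ counters that has $L$ levels, fixed rates and slack $O(\log n)$.*

*Proof.* The structure of Section 3 has $L$ levels by Lemma 2.1. The rows used for exact storage do not affect that proof. They vanish on the items of types $l<L$, and when they are present, type $L$ has $\pi_Ln=m_L\le S$, which is the trivial case.

We turn to accuracy. The case $f=0$ is immediate, so by homogeneity assume that $F_k=n$. Write $X\lesssim X'$ if $X\le X'\log^Cn$, with $C$ independent of $\Lambda$. Call level $l$ *good* if

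* $|\mathcal D_l|$ and $F_k(f^l)$ are at most $m_l\log^2n$, and
* when $l<L$, we have $\hat\Delta_l\in[\Delta_l,2\Delta_l]$ and $|\hat f_{i,l}-f_i|\le\Delta_l$ for all $i\in\mathcal D_l$.

By Markov's inequality and Lemma 2.2, all the levels are good with probability $1-o(1)$. At a good level, Hölder's inequality gives $F_2(f^l)\le m_l\log^2n$. Since $F_{2k-2}\le F_k^{2-2/k}$ and $B\ge\Lambda\epsilon^{-2}n^{1-2/k}$, we obtain
$$\Delta_l^2\lesssim\frac{m_l}B,\qquad F_{2k-2}(f^l)\,\Delta_l^2\lesssim\frac{m_l^{3-2/k}}B\le\frac{\epsilon^2m_l^2}\Lambda .\tag{4.1}$$

Let $R_l=\mathcal D_l\setminus(\hat G_1\cup\dots\cup\hat G_l)$. At a good level $l<L$, the items of $R_l$ have $|f_i|\le5\Delta_l$. The items of $\hat G_l$ have $|f_i|>\Delta_l$, so $|\hat G_l|\le B$.

*Sampling error.* Let $\tilde Y_l=\sum_{i\in\hat G_l}|f_i|^k$ and $\tilde F_k=\sum_l\tilde Y_l/q_l$. The set $R_l\cap\mathcal D_{l+1}$ is the disjoint union of $\hat G_{l+1}$ and $R_{l+1}$, and $R_L$ is empty. So the error telescopes, as in [6]:
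$$\tilde F_k-F_k=\sum_{l<L}\xi_l,\qquad\xi_l=\sum_{i\in R_l}|f_i|^k\Big(\frac{\mathbf 1[i\in\mathcal D_{l+1}]}{q_{l+1}}-\frac1{q_l}\Big).$$
Condition on levels $1,\dots,l$, and suppose that level $l$ is good. Then $\xi_l$ has mean zero. By (3.2), its variance is at most
$$\frac{(5\Delta_l)^kF_k(f^l)}{q_lq_{l+1}}\lesssim\Big(\frac{u_l}{\Lambda w}\Big)^{k/2}\frac{n^2}{m_{l+1}}\le\frac{\epsilon^2n^2}\Lambda .$$

*Estimation error.* Condition on all the samples and on the sketches that define the groups, and suppose that all the levels are good. For $l<L$, apply Lemma 4.1 with $H=\hat G_l$ and use (4.1). Outside an event of probability $n^{-2}$, the error $(Y_l-\tilde Y_l)/q_l$ equals a variable with second moment $\lesssim\epsilon^2n^2/\Lambda$.

In the non-polynomial case, $m_L=w/\epsilon^2$. Hence $|\mathcal D_L|\le B$ and $Y_L=\tilde Y_L$.

In the polynomial case, (3.3) gives $u_L^{k-2}=w^{k-1}$, and so
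$$B\Delta_L^{2k}\lesssim\frac{m_L^k}{B^{k-1}}\le\frac{\epsilon^2m_L^2}\Lambda .\tag{4.2}$$
Apply Lemma 4.2, with $m=m_L\log^2n$, to the first term of $Y_L$. Apply Lemma 4.1 to the second term, noting that $|\mathcal D_L\setminus\hat G_L|\le LB$. By (4.1) and (4.2), both errors, divided by $q_L$, satisfy the same bound as the errors of the earlier levels.

There are at most $2L$ error terms in all. By Chebyshev's inequality, the probability that any of them exceeds $\epsilon n/(2L)$ in absolute value is at most $o(1)+(\log^Cn)/\Lambda$. This is $o(1)$ when $\Lambda$ is a large enough power of $\log n$. □

## 5 Lower bound

We plant spikes of several heights in Gaussian noise. At each height, the values of the spikes follow one of two nearly equal distributions. These have the same low-order moments but different absolute $k$-th moments. On columns of small leverage, the matching moments hide the choice. On columns of large leverage, many spikes must be observed to reveal it. A correct sketch therefore needs many columns of large leverage.

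Moment matching in Gaussian noise comes from the estimation of non-smooth functionals [7, 16]. It has recently been used for sketches of Schatten norms [21], where even exponents are also exceptional. The second moment computation in Lemma 5.3 builds on the one for a single spike in [4].

**5.1 The hard distribution.** Let $d=k$ in the polynomial case, and $d=\lceil\log n\rceil$ otherwise.

**Lemma 5.1.** *There is a finitely supported signed measure $\sigma$ on $\mathcal I$ such that $|\sigma|$ is a probability measure and*
$$\int z^a\,d\sigma=0\quad(a=0,\dots,d-1),\qquad\int|z|^k\,d\sigma\ge c,\qquad\int|z|^{2k}\,d|\sigma|\le C .$$
*Its support lies in $[-z_0,z_0]$, where $z_0\le Cd^2$.*

*Proof.* In the polynomial case, take $\sigma=2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\delta_j$.

Otherwise let $r=\lceil2k\rceil+1$. Since $|z|^k$ is not a polynomial on $\mathcal I$, there are distinct points $y_0,\dots,y_r\in\mathcal I$ at which its divided difference is non-zero. That is,
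$$D=\sum_i\frac{|y_i|^k}{p'(y_i)}\ne0,\qquad\text{where }p(z)=\prod_i(z-y_i).$$
Add the nodes $x_j=Mj^2$ for $1\le j\le d$, where $M\ge1+2\max_i|y_i|$. Let $\sigma_1$ be the measure representing the divided difference at all $r+1+d$ nodes, multiplied by $\prod_j(-x_j)$. It annihilates the polynomials of degree below $r+d$.

The weight of $\sigma_1$ at $y_i$ is $p'(y_i)^{-1}\prod_j(1-y_i/x_j)^{-1}$. Since $\sum j^{-2}$ converges, this tends to $1/p'(y_i)$ as $M\to\infty$, uniformly in $d$. The weight at $x_j$ has absolute value
$$\frac{x_j}{p(x_j)}\prod_{t\le d,\ t\ne j}\frac{t^2}{|t^2-j^2|}=\frac{x_j}{p(x_j)}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2^{r+2}x_j^{-r}.$$
As $r\ge2k+1$, the nodes $x_j$ contribute $O(1/M)$ to every absolute moment of order at most $2k$.

For a large constant $M$, it follows that $|\int|z|^kd\sigma_1|\ge|D|/2$. Moreover, the total mass of $|\sigma_1|$ lies between two positive constants, and its moment of order $2k$ is bounded. Normalize $\sigma_1$, and change its sign if necessary. □

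Set
$$b=\log n,\qquad\Gamma=\log^3n,\qquad Q=(\log n)^{2k+10}.$$
Let $n^{-1/k}\le\epsilon\le1$, and let $U\subseteq[1,\epsilon^2n]$ be a set of $J$ *scales*, where $1\le J\le2\log n$. For $u\in U$, let $\bar u$ be the point of $[\Gamma,\epsilon^2n/\Gamma]$ nearest to $u$. Then $u/\Gamma\le\bar u\le\Gamma u$. The height of scale $u$ is $\mu_u=b\,\bar u^{1/k}$.

For $0<\eta\le1/2$, the measures $\nu_\pm=|\sigma|\pm\eta\sigma$ are probability measures. Given signs $\beta\in\{+,-\}^U$, draw the coordinates independently as
$$f_i=b+g_i+\sum_{u\in U}X_{i,u}.$$
Here $g_i$ is standard normal, and $X_{i,u}$ is the sum of a Poisson number of *spikes*, with mean number $1/\bar u$. Each spike equals $\mu_uz$, where $z$ is drawn from $\nu_{\beta_u}$. All these choices are independent. With probability $1-o(1)$, every $|g_i|\le b$, and then $f\in\mathcal I^n$. Let $\bar F(\beta)$ be the expectation of $F_k$.

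**Lemma 5.2.** *There are constants $c_1,C_1$, independent of $\eta$, such that*

1. *$\bar F(\beta)\le C_1Jnb^k$ and $\mathsf{Var}[F_k]=o((\epsilon nb^k)^2)$;*
2. *changing one sign of $\beta$ changes $\bar F(\beta)$ by at least $c_1\eta nb^k$.*

*Proof.* Let $1\le p\le2k$. A Poisson variable $N$ with mean at most 1 satisfies $\mathsf EN^p\le C\,\mathsf EN$. Since $\nu_\pm\le2|\sigma|$, it follows that
$$\mathsf E|X_{i,u}|^p\le C\mu_u^p/\bar u=Cb^p\,\bar u^{\,p/k-1}.$$
In particular, $\sum_u\mathsf E|X_{i,u}|\le CbJ\Gamma^{-1/2}\le b$.

Rosenthal's inequality [19] states that $\mathsf E(\sum W_t)^p\le C_p\big(\sum\mathsf EW_t^p+(\sum\mathsf EW_t)^p\big)$ for independent non-negative variables $W_t$. It gives
$$\mathsf E|f_i|^k\le C_1Jb^k,\qquad\mathsf E|f_i|^{2k}\le CJb^{2k}\epsilon^2n/\Gamma .$$
The first claim follows, because $J/\Gamma=o(1)$.

For the second claim, draw the spikes of scale $u$ using $\nu_t=|\sigma|+t\sigma$, where $|t|\le\eta$. The bounds above still hold. The law of $X_{1,u}/\mu_u$ is $e^{-1/\bar u}\sum_{N\ge0}\nu_t^{*N}/(\bar u^NN!)$. Differentiating term by term, we get
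$$\frac d{dt}\mathsf E_t|f_1|^k=\frac1{\bar u}\int\mathsf E_t|f_1+\mu_uz|^k\,d\sigma(z)=b^k\int\mathsf E_t|z+W|^k\,d\sigma(z),$$
where $W=f_1/\mu_u$. Now $\mathsf E_t|W|^k\le C_1J/\Gamma=o(1)$, and
$$\big||z+W|^k-|z|^k\big|\le C\big(|z|^{k-1}|W|+|W|^k\big).$$
By Lemma 5.1, the derivative is at least $(c-o(1))b^k$. Integrate over $t\in[-\eta,\eta]$ and multiply by $n$. □

From now on, take $\eta=C_2J\epsilon$, where $C_2=3(C_1+2)/c_1$. Let $\epsilon_0\le1/(2C_2)$ be a sufficiently small constant, and assume that $\epsilon\le\epsilon_0/J$.

**5.2 Leverage scores of a correct sketch.** Call a scale $u\in[1,\epsilon^2n]$ *admissible* if $\theta=2$, or if $\theta=1$ and $u\ge(\epsilon^2S)^{k/(2k-4)}$. Say that $\Phi$ *serves* $u$ if
$$\big|\{i:\tau_i>u^{-2/k}/Q\}\big|\ \ge\ \frac u{\epsilon^2Q}.$$

**Lemma 5.3.** *Let $\Phi$ be a fixed matrix with $S$ rows that does not serve an admissible scale $u\in U$. If $\beta$ and $\beta'$ differ only at $u$, then the two laws of $\Phi f$ are at total variation distance $o(1)$, uniformly in $\Phi$ and $\beta$.*

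*Proof.* Since $\Phi=\Phi P$, it suffices to consider $Pf$. Put $\lambda=u^{-2/k}/Q$ and $H=\{i:\tau_i>\lambda\}$. We change the law of the spikes of scale $u$ first inside $H$ and then outside it.

*Inside $H$.* The expected number of spikes is $|H|/\bar u\le\Gamma/(\epsilon^2Q)$. Their number and positions have the same law under both signs. The relative entropy between the laws of one value is at most $\chi^2(\nu_+\|\nu_-)\le4\eta^2/(1-\eta)\le8\eta^2$. The total relative entropy is thus $O(J^2\Gamma/Q)=o(1)$. By Pinsker's inequality, this change costs $o(1)$ in total variation.

*Outside $H$.* Let $n'=n-|H|$, which is positive. The number of spikes is Poisson with mean $n'/\bar u$, and their positions are independent and uniform. Condition on their number, and change their laws one at a time.

Let $\rho$ be the distance between the two laws of $P(g+\mu_uze_i)$, where $i\notin H$ is uniform and $z$ is drawn from $\nu_+$ or from $\nu_-$. Each step costs at most $\rho$, because the remainder of $Pf$ is an independent summand with the same law on both sides. The total cost is at most $n'\rho/\bar u$.

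On the row space, the Gaussian shifted by $v$ has density $\mathcal L_v(y)=e^{\langle v,y\rangle-\|v\|^2/2}$ relative to the standard Gaussian. Under the standard Gaussian, $\mathsf E[\mathcal L_v\mathcal L_{v'}]=e^{\langle v,v'\rangle}$. The two densities that define $\rho$ differ by
$$\frac{2\eta}{n'}\sum_{i\notin H}\int\mathcal L_{\mu_uzPe_i}\,d\sigma(z).$$
Bounding the $L^1$ norm by the $L^2$ norm gives
$$(n'\rho)^2\le\eta^2\sum_{i,j\notin H}\iint e^{\mu_u^2zz'P_{ij}}\,d\sigma(z)\,d\sigma(z')=\eta^2\sum_{a\ge d}\frac{\mu_u^{2a}}{a!}\Big(\int z^ad\sigma\Big)^2\sum_{i,j\notin H}P_{ij}^a .$$

For $i,j\notin H$ we have $|P_{ij}|\le\lambda$. The innermost sum is therefore at most $\lambda^{a-2}\min(S,n)$. Put $x=\mu_u^2z_0^2\lambda$, so that $x\le b^2\Gamma z_0^2/Q\le1$. Then
$$\Big(\frac{n'\rho}{\bar u}\Big)^2\le\frac{2\eta^2\min(S,n)\,x^d}{\bar u^2\lambda^2\,d!}.\tag{5.1}$$

In the non-polynomial case, (5.1) is at most $n^{O(1)}/d!=o(1)$, since $d\ge\log n$.

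In the polynomial case, $d=k\ge3$ and $\mu_u^{2k}=b^{2k}\bar u^2$. So (5.1) is at most $C\eta^2Sb^{2k}\lambda^{k-2}$. Admissibility gives $\lambda^{k-2}\le1/(\epsilon^2SQ)$. Hence (5.1) is $O(J^2b^{2k}/Q)=o(1)$. □

**Theorem 5.1.** *Consider any $\epsilon$-estimator with $S$ counters, and any set $U$ of $J\le2\log n$ admissible scales. If $n^{-1/k}\le\epsilon\le\epsilon_0/J$, then with probability at least $1/4$, the matrix $\Phi$ serves every scale in $U$.*

*Proof.* Draw $\beta$ uniformly, and then draw $f$. Call the output *close* if $|\hat F_k-\bar F(\beta)|\le c_1\eta nb^k/3$.

With probability at least $2/3-o(1)$, we have both $|F_k-\bar F(\beta)|\le\epsilon nb^k$ and $|\hat F_k-F_k|\le\epsilon F_k$. This follows from Lemma 5.2, Chebyshev's inequality and the guarantee of the estimator. On this event,
$$|\hat F_k-\bar F(\beta)|\le(C_1+2)J\epsilon nb^k=c_1\eta nb^k/3,$$
so the output is close.

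Now fix random choices of the sketch for which $\Phi$ does not serve some $u\in U$. Pair the sign vectors that differ only at $u$. By Lemma 5.2, no output is close for both members of a pair. By Lemma 5.3, the output is then close with probability at most $1/2+o(1)$.

Let $p$ be the probability that all the scales are served. We have shown that $2/3\le p+(1-p)/2+o(1)$. Hence $p\ge1/3-o(1)$. □

**5.3 Counting levels.** We now show that one level of a small sketch cannot account for two of the scales (3.1).

**Lemma 5.4.** *Let $n^{-1/k}\le\epsilon\le\epsilon_0$ and $1\le L,L'\le\log n$. Suppose that an $\epsilon$-estimator has $L'$ levels with slack $K$, and that*
$$S\le\frac{\epsilon^{-2}(\epsilon^2n)^{\alpha_L}}{KQ^2\log n}.$$
*Then $L'\ge(L+1)/7$. If the rates are fixed, or if $\epsilon\le\epsilon_0/(L+1)$, then $L'\ge L+1$.*

*Proof.* Take $w$ and $u_l$ from (3.1). Since $\epsilon^2S\le w$, the scales $u_1,\dots,u_{L+1}$ are admissible by (3.3).

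Suppose that $\Phi$ has the sets $V_j$ of Definition 2.1 and serves $u_l$. Some $V_j$ contains at least a $1/L'$ fraction of the columns with $\tau_i>u_l^{-2/k}/Q$. For this $j$,
$$n_j\ge\frac{u_l}{\epsilon^2QL'}\qquad\text{and}\qquad\frac{KS}{n_j}>\frac{u_l^{-2/k}}Q .$$
By the bound on $S$ and (3.2),
$$u_l\le\epsilon^2QL'n_j<\epsilon^2SKQ^2L'\,u_l^{2/k}\le w\,u_l^{2/k}=u_{l-1}.$$
The $L+1$ intervals $[u_l,u_{l-1})$ are disjoint. So the $L'$ numbers $\epsilon^2QL'n_j$ occupy at most $L'$ of them.

Apply Theorem 5.1 with $U=\{u_l\}$. It shows that each interval is occupied with probability at least $\frac14-\frac1{10}>\frac17$. Taking expectations gives $L'\ge(L+1)/7$. If the rates are fixed, the numbers $n_j$ are deterministic, so they occupy every interval. If $\epsilon\le\epsilon_0/(L+1)$, apply Theorem 5.1 to all the scales together. With positive probability, every interval is then occupied at once. □

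The first term of $A_L$ does not depend on the levels. For general streams, it is the bound of Li and Woodruff [17]. We include a version of their argument that also covers strict streams.

**Lemma 5.5.** *For $n^{-1/k}\le\epsilon\le\epsilon_0$, every $\epsilon$-estimator has $S\ge c\,\epsilon^{-2}n^{1-2/k}/\log^2n$.*

*Proof.* Let $\mu=2bn^{1/k}$ and $f=b\mathbf 1+g+t\mu e_i$, where $i$ is uniform and $t\in\{1,1+10\epsilon\}$. With probability $1-o(1)$, we have $0\le b+g_j\le2b\le\epsilon\mu$ for every $j$.

The contribution to $F_k$ of the coordinates other than $i$ has mean $\gamma\mu^k$, for some $\gamma\le1$. Its standard deviation is $O(\mu^k/\sqrt n)=o(\epsilon\mu^k)$. Thus, with probability $1-o(1)$,
$$\gamma+t^k-o(\epsilon)\le F_k/\mu^k\le\gamma+(t+\epsilon)^k+o(\epsilon).$$
The ranges for the two values of $t$ are at least $17\epsilon$ apart, and both lie below 3 when $\epsilon_0$ is small. The estimator separates them, so the two laws of $(\Phi,\Phi f)$ are at distance at least $1/3-o(1)$.

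For fixed $\Phi$ and $i$, the two laws of $Pf$ are Gaussians with identity covariance on the row space, whose means are $10\epsilon\mu\sqrt{\tau_i}$ apart. Their distance is at most $5\epsilon\mu\sqrt{\tau_i}$. The average of this over $i$ is at most $5\epsilon\mu\sqrt{S/n}$, and the lemma follows. □

Theorem 4.1, Lemma 5.4 with $L'=L$, and Lemma 5.5 together give our main result.

**Theorem 5.2.** *Fix $k>2$ and either kind of stream. Let $n^{-1/k}\le\epsilon\le\epsilon_0$ and $1\le L\le\log n$, and define $A_L$ by (1.1).*

1. *There is an $\epsilon$-estimator with $L$ levels, fixed rates, slack $O(\log n)$ and at most $A_L\log^Cn$ counters.*
2. *Every $\epsilon$-estimator with $L$ levels and slack $K$ has at least $A_L/(K\log^Cn)$ counters, provided that its rates are fixed or that $\epsilon\le\epsilon_0/(L+1)$.* □

**Corollary 5.1.** *Let $n^{-1/k}\le\epsilon\le\epsilon_0$, and put*
$$L^*=\log_{k/2}\frac{\log n}{\log(\epsilon^{-1}\log n)}.$$
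*There is an $\epsilon$-estimator with $\tilde O(\epsilon^{-2}n^{1-2/k})$ counters, $\lceil L^*\rceil$ levels, fixed rates and logarithmic slack. Conversely, fix $a>0$. An $\epsilon$-estimator with at most $\epsilon^{-2}n^{1-2/k}\log^an$ counters and slack at most $\log^an$ needs $L^*-O(1)$ levels if its rates are fixed, and $L^*/7-O(1)$ levels in any case. The additive constants depend on $k$ and $a$.*

*Proof.* Put $x=\frac\theta2(2/k)^L$. Then $\alpha_L=(1-2/k)/(1-x)$, and hence
$$(\epsilon^2n)^{\alpha_L}=n^{1-2/k}\,(\epsilon^2n^x)^{\alpha_L},\qquad1-2/k\le\alpha_L\le1 .$$
If $L\ge L^*$, then $\epsilon^2n^x\le\log n$, and Theorem 4.1 gives the first claim.

If $L\le L^*-t$ and $(k/2)^t\ge4$, then $\epsilon^2n^x\ge(\log n)^{(k/2)^t/2}$. For a large constant $t$, the given estimator therefore satisfies the size condition of Lemma 5.4 with $L=\lfloor L^*-t\rfloor$. That lemma gives the converse. There is nothing to prove if this $L$ is below 1 or if the estimator has more than $\log n$ levels. □

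## 6 Conclusions

For linear sketches of real frequency vectors with fixed rates, and for $n^{-1/k}\le\epsilon\le\epsilon_0$, we have determined the trade-off between space and number of levels up to poly-logarithmic factors. One recurrence gives both the best sampling rates and the hard inputs. At small constant accuracy, hierarchical sampling reaches space $\tilde O(n^{1-2/k})$ with $\Theta(\log\log n)$ levels, and no choice of matrix or decoder lowers this order. When $\epsilon$ is polynomially small, a constant number of levels already gives space $\tilde O(\epsilon^{-2}n^{1-2/k})$. We have not optimized the logarithmic factors. Our lower bounds do not address non-linear algorithms, or sketches that need only be correct on integer vectors.
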